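\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\rr}{\mathbb{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Mixed volumes, Selberg integrals, and linear functions]{Mixed volumes, Selberg integrals, and even moments of linear functions on the orthogonal groups}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $A$ be a real $n \times n$ matrix and let $O$ be Haar distributed on $O(n,\rr)$. We show that each even moment of $\Tr(AO)$, regarded as a polynomial in $AA^t$, satisfies the Alexandrov--Fenchel inequalities on the positive semidefinite cone. The squared $L^{2k}$ norms and the logarithm of the Laplace transform are concave functions of $AA^t$, and the ratios of the even moments to the normal moments form a log-concave sequence. This yields the best constant in Khintchine's inequality for even exponents $p>q$, whenever $q=2$ or $p \leq 2n$. The same results hold for the real part of the trace on the unitary and symplectic groups. The proof relates a Selberg integral of Kaneko to the volume of a Minkowski sum.
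\end{abstract}

\maketitle

\section{Introduction} \label{intro}

Fix a real $n \times n$ matrix $A$, choose $O$ from the Haar measure of the orthogonal group $O(n,\rr)$, and put $W=W_A=\Tr(AO)$. The law of $W$ depends only on the eigenvalues of $AA^t$. If $\Tr(AA^t)=n$ and $n$ is large, then $W$ is close in distribution to a standard normal variable $Z$ \cite{DDN}. Meckes \cite{Me} bounded the total variation distance by $2\sqrt{3}/(n-1)$, and Fulman and R\"{o}llin \cite{FR} lowered the constant to $2\sqrt{2}$. Their constant comes from maximizing the variance of $\Tr((AO)^2)$ over $A$. The computations in their Lemmas 4.3 and 4.4 show that this variance equals $\ee(W^4)-1$, and that
\[ \ee(W^4) = 3 - \frac{6 \Tr[(AA^t-I)^2]}{n(n-1)(n+2)} \qquad \mbox{when } \Tr(AA^t)=n. \]
So under this constraint the fourth moment is concave in $AA^t$, and is largest when $A$ is orthogonal. We ask whether this concavity is an accident of degree four.

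It is not: in all degrees, the even moments of $W$ behave like mixed volumes. The ratio
\[ m_k(AA^t) = \frac{\ee(W^{2k})}{\ee(Z^{2k})} \]
is a homogeneous polynomial of degree $k$ in $AA^t$. Write $m_k(X_1,\ldots,X_k)$ for the corresponding symmetric multilinear form. We prove the Alexandrov--Fenchel inequality
\[ m_k(X,Y,X_3,\ldots,X_k)^2 \geq m_k(X,X,X_3,\ldots,X_k) \, m_k(Y,Y,X_3,\ldots,X_k) \]
for all positive semidefinite matrices, which need not commute. For such matrices we also prove
\[ m_k(X+Y)^{1/k} \geq m_k(X)^{1/k}+m_k(Y)^{1/k}, \qquad m_k(X)^2 \geq m_{k-1}(X) \, m_{k+1}(X), \]
and we show that $\log \ee(e^W)$ is concave in $AA^t$. All of these follow from Theorem \ref{main}, which says that a generating polynomial for the $m_k$ is Lorentzian in the sense of Br\"{a}nd\'{e}n and Huh \cite{BH}.

Two sharp Khintchine inequalities come out of this. If $\Tr(AA^t)=n$, then for all $n$ and $k$,
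\begin{equation} \label{kh1}
\frac{n^k \, \ee(Z^{2k})}{n(n+2) \cdots (n+2k-2)} \leq \ee(W^{2k}) \leq \ee[\Tr(O)^{2k}],
\end{equation}
and matrices of rank one attain the lower bound. For even integers $p>q \geq 2$,
\begin{equation} \label{kh2}
\|W\|_p \leq \frac{\|Z\|_p}{\|Z\|_q} \|W\|_q,
\end{equation}
with equality at $A=I$ if $p \leq 2n$.

Moment bounds for linear functions of Haar matrices go back to work on random Fourier series on compact groups. Fig\`{a}-Talamanca and Rider \cite{FTR} and Marcus and Pisier \cite{MP} obtained Khintchine inequalities with constants independent of $n$, without seeking the best constants. On the unitary group, Keating, Mezzadri and Singphu \cite[Proposition 3.5]{KMS} bounded the moment of order $2k$ by the normal moment times the $2k$-th power of the largest singular value of $A$, and remarked that the truth should be much smaller. The unitary version of \eqref{kh2} removes that factor. Explicit two-sided bounds on the unitary group, derived from the Schur function expansion, appear in the recent paper \cite{AS}. Concavity cannot be read off term by term from expansions of this kind, since already the zonal polynomial $(\Tr X)^2+2\Tr(X^2)$ is convex. We have not found the concavity question raised in the literature.

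For sums of independent random signs, the analog of \eqref{kh1} follows from a majorization theorem of Eaton \cite{E}. The analog of \eqref{kh2} is due to Nayar and Oleszkiewicz \cite{NO}. They call a symmetric random variable ultra sub-Gaussian if its sequence $m_k$ is log-concave, and the passage from this property to \eqref{kh2} is theirs. Newman \cite{Ne} and Havrilla, Nayar and Tkocz \cite{HNT} derive such inequalities when the characteristic function has only real zeros. This hypothesis fails for $\Tr(O)$ when $n \geq 2$, so a different idea is needed.

Our starting point is Kaneko's generalization \cite{Ka} of the Selberg integral. Its hard edge limit is a Bessel function of matrix argument, a fact used in random matrix theory since Forrester's work \cite{Fo1}. The Laplace transform of $W$ is one of these Bessel functions. We observe that the corresponding integrand is a product of \emph{nonnegative} powers of affine functions, and that the integral is therefore the volume of a Minkowski sum. The log-concavity of ordered Coulomb gases was exploited for other purposes by Baslingker, Krishnapur and Madiman \cite{BKM}. Lifting a power of a concave function to a convex body is a standard device; see Klartag \cite{Kl}.

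The argument works for every Jack parameter $\alpha>0$, and so covers the unitary and symplectic groups as well. It shows, for $n \geq 2$ and $c>(n-1)/\alpha$, that the Bessel function ${}_0F_1^{(\alpha)}(c;X)$ is log-concave on the positive semidefinite $n \times n$ matrices if and only if $c \geq n/\alpha$. The three families of compact groups lie exactly at this threshold.

The paper has three further sections. Section \ref{jack} expresses the moments of $W$ through Selberg integrals and deduces \eqref{kh1}. Section \ref{lor} collects the facts we need about Lorentzian polynomials. Section \ref{results} combines the two to prove the concavity results and \eqref{kh2}.

\section{Jack polynomials and Selberg integrals} \label{jack}

Matrices will have entries in one of $\rr$, $\mathbb{C}$, $\mathbb{H}$. If $f$ is a symmetric polynomial in $n$ variables and $X$ is a self-adjoint $n \times n$ matrix, then $f(X)$ means $f$ evaluated at the eigenvalues $x_1,\ldots,x_n$ of $X$. This is a polynomial in the power sums $\re \Tr(X^j)$, hence in the real coordinates of $X$. We write $e_j$ for the elementary symmetric polynomials, $e_{\mu}=e_{\mu_1}e_{\mu_2}\cdots$, and $\det X=e_n(X)$.

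Fix $\alpha>0$. For a partition $\lambda$ with at most $n$ parts, let $C_{\lambda}$ be the Jack polynomial with parameter $\alpha$, normalized by
\begin{equation} \label{norm}
\sum_{|\lambda|=k} C_{\lambda} = e_1^k,
\end{equation}
and put
\[ (c)_{\lambda} = \prod_{(i,j) \in \lambda} \left( c+j-1-\frac{i-1}{\alpha} \right). \]
For $\alpha=2$ the $C_{\lambda}$ are the zonal polynomials. We use two standard facts (\cite{St}, or Section VI.10 of \cite{Mac}).
\begin{enumerate}
\item[(J1)] $C_{\lambda}$ is a nonnegative combination of the monomial symmetric polynomials indexed by partitions dominated by $\lambda$, and the one indexed by $\lambda$ has positive coefficient.
\item[(J2)] The ratio $C_{\lambda}(I_n)/(n/\alpha)_{\lambda}$ is the same for all $n$ which are at least the number of parts of $\lambda$.
\end{enumerate}

For $c>(n-1)/\alpha$ define
\[ B_k(X) = \sum_{|\lambda|=k} \frac{C_{\lambda}(X)}{(c)_{\lambda}}, \qquad {}_0F_1^{(\alpha)}(c;X) = \sum_{k \geq 0} \frac{B_k(X)}{k!}. \]
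Each factor of $(c)_{\lambda}$ is at least $\eta=c-(n-1)/\alpha$. Hence for positive semidefinite $X$ one has $0 \leq B_k(X) \leq (e_1(X)/\eta)^k$, and the series converges.

Lemma \ref{laplace} connects these functions with Haar measure. The orthogonal case is Lemma 2.1 of \cite{FR}, taken from page 423 of \cite{Mac}, in a different normalization. The three cases are treated together in \cite{Ro}.

\begin{lemma} \label{laplace}
Let $O$ be Haar distributed on the group of $n \times n$ matrices over $\rr$, $\mathbb{C}$ or $\mathbb{H}$ satisfying $OO^*=I$, and let $\alpha$ be $2$, $1$ or $1/2$ respectively. For an $n \times n$ matrix $A$ over the same field, put $W_A=\re \Tr(AO)$. Then
\[ \ee(e^{W_A}) = {}_0F_1^{(\alpha)} \left( \frac{n}{\alpha} ; \frac{AA^*}{4} \right). \]
\end{lemma}

We call the setting of Lemma \ref{laplace}, with $c=n/\alpha$, the \emph{group case}. Since $\ee(Z^{2k})=(2k)!/(2^k k!)$, comparing terms of degree $2k$ in $A$ gives
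\begin{equation} \label{mk}
m_k(AA^*) := \frac{\ee(W_A^{2k})}{\ee(Z^{2k})} = 2^{-k} B_k(AA^*).
\end{equation}
This recovers the familiar fact that the low moments of the trace are exactly normal:
\begin{equation} \label{ident}
m_k(I) = (\alpha/2)^k \qquad \mbox{for } k \leq n.
\end{equation}
Indeed, by (J2) the value of $B_k(I_n)$ at $c=n/\alpha$ is the same for all $n \geq k$. As $n \rightarrow \infty$ it tends to $\alpha^k$, by \eqref{norm} and $(n/\alpha)_{\lambda} \sim (n/\alpha)^k$.

Return to general $\alpha>0$ and $c>(n-1)/\alpha$, and set $b=\alpha c-n$. Then $b>-1$, and $b=0$ in the group case. For a positive integer $M$, let
\[ D_M = \{ y \in \rr^M : 0 \leq y_1 \leq \cdots \leq y_M \leq 1 \}, \qquad w(y) = \prod_{j=1}^M y_j^b \prod_{i<j} (y_j-y_i)^{2\alpha}, \]
and
\[ S_M(X) = \int_{D_M} \prod_{j=1}^M \det(y_j I+X) \, w(y) \, dy. \]
The next lemma is Kaneko's formula \cite{Ka}, in the case where the exponent of $1-y_j$ in the Selberg weight is zero. It can also be found in Chapter 13 of \cite{Fo2}.

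\begin{lemma} \label{kaneko}
For $\alpha>0$ and $c>(n-1)/\alpha$,
\[ \frac{S_M(X)}{S_M(0)} = \sum_{\lambda} \frac{(-M)_{\lambda} \, (M-1+c+1/\alpha)_{\lambda}}{(c)_{\lambda}} \, \frac{C_{\lambda}(-X)}{|\lambda|!}. \]
\end{lemma}

Let $S_{M,k}(X)$ be the homogeneous part of degree $k$ of $S_M(X)/S_M(0)$. For a fixed partition $\lambda$ of $k$, the product $(-1)^k(-M)_{\lambda}(M-1+c+1/\alpha)_{\lambda}$ is asymptotic to $M^{2k}$. Lemma \ref{kaneko} therefore gives
\begin{equation} \label{limit}
B_k = \lim_{M \rightarrow \infty} \frac{k!}{M^{2k}} S_{M,k}
\end{equation}
in the finite dimensional space of symmetric polynomials of degree $k$ in $n$ variables.

This already determines which matrices have the largest and the smallest even moments. Expansions of orthogonal group averages in the $e_{\mu}$ go back to James \cite{Ja}; what matters here is the sign of the coefficients.

\begin{cor} \label{schur}
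Suppose that $n,k \geq 2$.
\begin{enumerate}
\item For $\alpha>0$ and $c>(n-1)/\alpha$, the polynomial $B_k$ is a nonnegative combination of the $e_{\mu}$, and is strictly Schur-concave on $[0,\infty)^n$.
\item In the group case, subject to $\Tr(AA^*)=n$, the moment $\ee(W_A^{2k})$ is largest exactly when $AA^*=I$ and smallest exactly when $A$ has rank one.
\end{enumerate}
\end{cor}

\begin{proof}
Substituting $\det(y_jI+X)=\sum_l y_j^{n-l} e_l(X)$ into the definition of $S_M$ shows that $S_{M,k}$ is a nonnegative combination of the $e_{\mu}$ with $|\mu|=k$ and $\mu_1 \leq n$. These form a basis, so by \eqref{limit} the same holds for $B_k$.

Next we show that $e_2e_1^{k-2}$ has positive coefficient. By \eqref{norm},
\[ B_k - \frac{e_1^k}{(c)_{(k)}} = \sum_{|\lambda|=k, \ \lambda \neq (k)} \left( \frac{1}{(c)_{\lambda}} - \frac{1}{(c)_{(k)}} \right) C_{\lambda}. \]
By (J1), the right side does not contain $x_1^k$, and only $\lambda=(k-1,1)$ contributes to the coefficient of $x_1^{k-1}x_2$. This contribution is positive because $c-1/\alpha<c+k-1$. Among the $e_{\mu}$, only $e_1^k$ contains $x_1^k$, and only $e_1^k$ and $e_2e_1^{k-2}$ contain $x_1^{k-1}x_2$. The claim follows.

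On $[0,\infty)^n$ each $e_j$ is nonnegative and Schur-concave (Section 3.F of \cite{MOA}), hence so is each $e_{\mu}$. Since $e_2=(e_1^2-\sum x_i^2)/2$ is strictly Schur-concave, part 1 is proved.

Part 2 follows from \eqref{mk}, because every nonnegative vector with sum $n$ majorizes $(1,\ldots,1)$ and is majorized by $(n,0,\ldots,0)$.
\end{proof}

At $(n,0,\ldots,0)$ one has $B_k=n^k/(c)_{(k)}$. Taking $\alpha=2$ and $c=n/2$ gives \eqref{kh1}, the cases $n=1$ and $k=1$ being trivial.

\section{Lorentzian polynomials and volumes} \label{lor}

A homogeneous polynomial with nonnegative coefficients is \emph{Lorentzian} if each of its partial derivatives, of every order including zero, either vanishes identically or is log-concave on the open positive orthant. This condition was introduced by Gurvits \cite{Gu} under the name strong log-concavity. Its equivalence with the definition of Br\"{a}nd\'{e}n and Huh is Theorem 2.30 of \cite{BH}.

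Lemma \ref{BH} lists the results of \cite{BH} which we use. Parts 1, 2 and 3 are in Section 2 of that paper. Parts 4, 5 and 6 are its Proposition 4.4, Theorem 4.1 and Theorem 3.2. Part 5 is a form of the classical Alexandrov--Fenchel inequality. A polynomial is called \emph{stable} if it is nonzero whenever all of its variables have positive imaginary part.

\begin{lemma} \label{BH}
\mbox{}
\begin{enumerate}
\item Lorentzian polynomials are preserved by products, by partial derivatives, by substitution of linear forms with nonnegative coefficients for the variables, and by limits in a fixed degree and number of variables.
\item A homogeneous stable polynomial with nonnegative coefficients is Lorentzian.
\item If $f$ is Lorentzian of degree $k \geq 1$, then $f^{1/k}$ is concave on the nonnegative orthant.
\item If $\sum_{\gamma} f_{\gamma} t^{\gamma}/\gamma!$ is Lorentzian, then $f_{\gamma}^2 \geq f_{\gamma+\delta_i-\delta_j} f_{\gamma-\delta_i+\delta_j}$, where the $\delta_i$ are the standard unit vectors.
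\item If $K_0,\ldots,K_M$ are nonempty compact convex subsets of a Euclidean space, then the volume of $u_0K_0+\cdots+u_MK_M$, for $u_j \geq 0$, is a Lorentzian polynomial in $u_0,\ldots,u_M$.
\item Let $T$ be a linear map from the polynomials of degree at most $q$ in each of $z_1,\ldots,z_N$ to a real polynomial ring. Suppose that for some fixed $\ell$, it sends each monomial of degree $j$ to a homogeneous polynomial of degree $j+\ell$. Define the symbol of $T$ to be $T[\prod_i (z_i+u_i)^q]$, where the $u_i$ are new variables which $T$ treats as constants. If the symbol is Lorentzian in all of its variables, then $T$ sends Lorentzian polynomials to Lorentzian polynomials.
\end{enumerate}
\end{lemma}

We also need the following well known example.

\begin{lemma} \label{det}
If $X_1,\ldots,X_r$ are positive semidefinite, then $\det(yI+\sum_l t_lX_l)$ is a Lorentzian polynomial in $y,t_1,\ldots,t_r$.
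\end{lemma}

\begin{proof}
Consider first real or complex matrices. If $y$ and the $t_l$ have positive imaginary parts, then so does $v^*(yI+\sum t_lX_l)v$ for every nonzero $v \in \mathbb{C}^n$. The matrix is then invertible, so the polynomial is stable. For quaternionic matrices, the square of the polynomial is the determinant formed from the corresponding $2n \times 2n$ complex matrices, and stability follows.

The nonzero coefficients of a homogeneous stable polynomial all have the same argument \cite[Theorem 6.1]{COSW}. Here $y^n$ has coefficient $1$, so part 2 of Lemma \ref{BH} applies.
\end{proof}

\section{Main results} \label{results}

Lemma \ref{integrate} shows that a Lorentzian polynomial stays Lorentzian when some of its variables are integrated against a power of a concave function.

\begin{lemma} \label{integrate}
Let $D \subset [0,\infty)^M$ be nonempty, compact and convex, let $g: D \rightarrow [0,\infty)$ be continuous and concave, and let $s$ be a positive integer. If $f(y_1,\ldots,y_M,t_1,\ldots,t_r)$ is Lorentzian, then so is
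\[ (Tf)(t_0,t_1,\ldots,t_r) = t_0^{M+s} \int_D f(t_0y_1,\ldots,t_0y_M,t_1,\ldots,t_r) \, g(y)^s \, dy. \]
\end{lemma}

\begin{proof}
Choose an integer $q \geq 1$ which is at least the degree of $f$, and let $T$ act on polynomials of degree at most $q$ in each variable. It is linear and raises degrees by $M+s$. Its symbol is $V(t_0,u) \prod_{l=1}^r (t_l+v_l)^q$, where
\[ V(t_0,u) = t_0^{M+s} \int_D \prod_{j=1}^M (t_0y_j+u_j)^q \, g(y)^s \, dy. \]
By parts 1 and 6 of Lemma \ref{BH}, it is enough to show that $V$ is Lorentzian.

Use coordinates $(y_j)$, $(z_{ji})$, $(z'_h)$ on $\rr^M \times \rr^{Mq} \times \rr^s$, and let
\[ K_0 = \{ (y,z,z') : y \in D, \ 0 \leq z_{ji} \leq y_j, \ 0 \leq z'_h \leq g(y) \mbox{ for all } j,i,h \}. \]
This set is compact, and it is convex because $g$ is concave. For $1 \leq j \leq M$, let $K_j$ be the cube on which $z_{j1},\ldots,z_{jq}$ lie in $[0,1]$ and all other coordinates vanish. For $t_0>0$ and $u_j \geq 0$, the Minkowski sum $t_0K_0+\sum_j u_jK_j$ equals
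\[ \{ (t_0y,z,z') : y \in D, \ 0 \leq z_{ji} \leq t_0y_j+u_j, \ 0 \leq z'_h \leq t_0 g(y) \mbox{ for all } j,i,h \}. \]
Its fiber over $t_0y$ is a box of volume $(t_0g(y))^s \prod_j (t_0y_j+u_j)^q$. Integrating over $t_0D$ shows that the sum has volume $V(t_0,u)$. Part 5 of Lemma \ref{BH} completes the proof.
\end{proof}

Lemma \ref{weight} checks that the Selberg weight has the required form. It is the only place where the hypothesis $c \geq n/\alpha$ enters.

\begin{lemma} \label{weight}
Suppose that $c \geq n/\alpha$, and let $s$ be an integer greater than $Mb+\alpha M(M-1)$. Then $w^{1/s}$ is continuous and concave on $D_M$.
\end{lemma}

\begin{proof}
We have $b=\alpha c-n \geq 0$. Give each function $y_j$ the weight $b/s$ and each function $y_j-y_i$, $i<j$, the weight $2\alpha/s$. These weights are nonnegative and sum to less than $1$; give the remaining weight to the constant function $1$. Then $w^{1/s}$ is a weighted geometric mean of affine functions which are nonnegative on $D_M$, and so is continuous and concave.
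\end{proof}

We can now prove the main theorem.

\begin{theorem} \label{main}
Let $\alpha>0$ and $c \geq n/\alpha$. Let $X_1,\ldots,X_r$ be positive semidefinite $n \times n$ matrices, and put $X(t)=t_1X_1+\cdots+t_rX_r$. Then for every $d \geq 0$, the polynomial
\[ J_d(t_0,t_1,\ldots,t_r) = \sum_{k=0}^d \binom{d}{k} B_k(X(t)) \, t_0^{d-k} \]
is Lorentzian.
\end{theorem}

\begin{proof}
Fix $M>d$, choose $s$ as in Lemma \ref{weight}, and put $L=M+s+Mn$. By Lemma \ref{det} and part 1 of Lemma \ref{BH}, the polynomial
\[ f(y,t) = \prod_{j=1}^M \det(y_jI+X(t)) \]
is Lorentzian. Apply Lemma \ref{integrate} with $D=D_M$ and $g=w^{1/s}$. Since $f$ is homogeneous of degree $Mn$, we have $Tf=t_0^L S_M(X(t)/t_0)$. Dividing by $S_M(0)>0$, we conclude that
\[ \sum_{k=0}^{Mn} S_{M,k}(X(t)) \, t_0^{L-k} \]
is Lorentzian.

Differentiate $L-d$ times in $t_0$, multiply by $d!/L!$, and replace $t_l$ by $Lt_l/M^2$ for $1 \leq l \leq r$. The result is the Lorentzian polynomial
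\[ \sum_{k=0}^d \binom{d}{k} \frac{L^k}{L(L-1) \cdots (L-k+1)} \, \frac{k!}{M^{2k}} S_{M,k}(X(t)) \, t_0^{d-k}. \]
Now let $M \rightarrow \infty$, so that $L \rightarrow \infty$ as well. By \eqref{limit}, these polynomials of degree $d$ converge to $J_d$, which is therefore Lorentzian.
\end{proof}

For a diagonal matrix $X$ with entries $x_i \geq 0$, the link with mixed volumes is direct. Form $K_0$ as in the proof of Lemma \ref{integrate} with $D=D_M$, $g=w^{1/s}$ and $q=n$, and let $K_i'$ be the unit cube in the coordinates $z_{1i},\ldots,z_{Mi}$. Then $S_M(X)$ is the volume of $K_0+\sum_i x_iK_i'$. So \eqref{mk} and \eqref{limit} exhibit the even moments of $W$ as limits of rescaled mixed volumes.

Corollary \ref{ineq} turns Theorem \ref{main} into inequalities and shows that the condition on $c$ is sharp. Here $B_k(X_1,\ldots,X_k)$ is the symmetric multilinear form with $B_k(X,\ldots,X)=B_k(X)$.

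\begin{cor} \label{ineq}
Let $\alpha>0$ and $c \geq n/\alpha$. The following hold for positive semidefinite $n \times n$ matrices.
\begin{enumerate}
\item For $k \geq 2$,
\[ B_k(X_1,X_2,X_3,\ldots,X_k)^2 \geq B_k(X_1,X_1,X_3,\ldots,X_k) \, B_k(X_2,X_2,X_3,\ldots,X_k). \]
\item $B_k(X+Y)^{1/k} \geq B_k(X)^{1/k}+B_k(Y)^{1/k}$ for $k \geq 1$.
\item $B_k(X)^2 \geq B_{k-1}(X) B_{k+1}(X)$ for $k \geq 1$.
\item $\log {}_0F_1^{(\alpha)}(c;X)$ is a concave function of $X$.
\end{enumerate}
If instead $n \geq 2$ and $(n-1)/\alpha<c<n/\alpha$, then parts 3 and 4 are false.
\end{cor}

\begin{proof}
Setting $t_0=0$ in $J_k$ shows that $B_k(X(t))$ is Lorentzian. Its coefficient of $t^{\gamma}/\gamma!$ is $k!$ times the value of the multilinear form with each $X_l$ repeated $\gamma_l$ times. Part 1 follows from part 4 of Lemma \ref{BH}, with $r=k$ and $\gamma=(1,\ldots,1)$.

By part 3 of Lemma \ref{BH}, the function $B_k(t_1X+t_2Y)^{1/k}$ is concave for $t_1,t_2 \geq 0$. It is also homogeneous of degree one, which gives part 2.

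For part 3, take $r=1$, $X_1=X$ and $d=k+1$. The coefficient of $t_0^{d-j}t_1^j/((d-j)!\,j!)$ in $J_d$ is $d!\,B_j(X)$, so part 4 of Lemma \ref{BH} applies again.

For part 4, take $r=2$. The function
\[ J_d \left( 1,\frac{t_1}{d},\frac{t_2}{d} \right) = \sum_{k=0}^d \frac{d(d-1) \cdots (d-k+1)}{d^k} \, \frac{B_k(X(t))}{k!} \]
is log-concave for $t_1,t_2 \geq 0$. By dominated convergence it tends to ${}_0F_1^{(\alpha)}(c;X(t))$ as $d \rightarrow \infty$. Restricting to $t_1+t_2=1$ gives log-concavity on the segment from $X_1$ to $X_2$.

Finally, let $n \geq 2$. One has $C_{(1,1)}=\frac{2\alpha}{1+\alpha}e_2$ and $C_{(2)}=e_1^2-C_{(1,1)}$. Hence
\[ B_1 = \frac{e_1}{c}, \qquad B_2 = \frac{e_1^2}{c(c+1)} + \frac{2e_2}{c(c+1)(c-1/\alpha)}, \]
and
\[ B_2(I)-B_1(I)^2 = \frac{n(n/\alpha-c)}{c^2(c+1)(c-1/\alpha)}. \]
This is positive for $(n-1)/\alpha<c<n/\alpha$, so part 3 fails at $k=1$. The same quantity is the second derivative of $\log {}_0F_1^{(\alpha)}(c;tI)$ at $t=0$, so part 4 fails too.
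\end{proof}

Specializing to Haar measure gives the remaining statements of the introduction.

\begin{theorem} \label{groups}
Let $O$ be Haar distributed on the orthogonal, unitary or compact symplectic group of $n \times n$ matrices over $\rr$, $\mathbb{C}$ or $\mathbb{H}$, and let $W_A=\re \Tr(AO)$.
\begin{enumerate}
\item Parts 1, 2 and 3 of Corollary \ref{ineq} hold with $m_k$ in place of $B_k$.
\item The functions $\log \ee(e^{W_A})$ and $\|W_A\|_{2k}^2$, $k=1,2,\ldots$, are concave in $AA^*$.
\item For even integers $p>q \geq 2$,
\[ \|W_A\|_p \leq \frac{\|Z\|_p}{\|Z\|_q} \|W_A\|_q, \]
with equality at $A=I$ if $p \leq 2n$. The inequality also holds for any finite sum of independent variables of the form $W_A$, where the groups may differ.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts 1 and 2 follow from Corollary \ref{ineq} with $c=n/\alpha$, together with Lemma \ref{laplace}, equation \eqref{mk}, and the identity
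\[ m_k(AA^*)^{1/k} = \|W_A\|_{2k}^2 / \|Z\|_{2k}^2. \]

For part 3 we argue as in \cite{NO}. We may assume that $A \neq 0$. By part 1 the sequence $\log m_k(AA^*)$ is concave in $k$, and it vanishes at $k=0$. So $m_k(AA^*)^{1/k}$ is nonincreasing, which is the stated inequality. Equality at $A=I$ for $p \leq 2n$ follows from \eqref{ident}.

Since $\ee(e^{tW_A})=\sum_k m_k(AA^*) (t^2/2)^k/k!$, the sequence of moment ratios of an independent sum is the binomial convolution of the sequences of its terms. By Walkup's theorem \cite{Wa}, a binomial convolution of positive log-concave sequences is log-concave. The same argument therefore applies to the sum.
\end{proof}

The case $A=I$ has a combinatorial meaning. Let $\ell_k$ be the length of the longest increasing subsequence of a uniformly random permutation of $k$ letters, with $\ell_0=0$.

\begin{cor}
For each $n \geq 1$, the sequence $\pp(\ell_k \leq n)$, $k \geq 0$, is log-concave.
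\end{cor}

\begin{proof}
For $U$ Haar distributed on the unitary group $U(n)$, one has $\ee|\Tr U|^{2k} = k! \, \pp(\ell_k \leq n)$ \cite{Ra}. The law of $\Tr U$ is rotation invariant, so $\ee[(\re \Tr U)^{2k}] = 4^{-k} \binom{2k}{k} \ee|\Tr U|^{2k}$. Thus $m_k(I)=2^{-k} \pp(\ell_k \leq n)$, and part 1 of Theorem \ref{groups} applies.
\end{proof}

We close with three examples which mark the limits of these results.

First, \eqref{kh2} does not extend to all real exponents. On $O(2,\rr)$ the trace is $0$ with probability $1/2$, and otherwise is $2\cos\theta$ with $\theta$ uniform. It has variance $1$, but $\ee|\Tr O|^3=16/(3\pi)$ exceeds $\ee|Z|^3=\sqrt{8/\pi}$.

Second, $O(n,\rr)$ cannot be replaced by $SO(n,\rr)$. The trace on $SO(4,\rr)$ is a product of two independent semicircular variables, and has variance $1$ and fourth moment $4$.

Third, ``Lorentzian'' cannot be replaced by ``stable'' in Theorem \ref{main}. Consider the group case with $n \geq 2$, $r=1$ and $X_1=I$. If $J_d$ is stable and $d \geq 2$, then $J_d(1,t)=\prod_{i=1}^d (1+\rho_i t)$ with real $\rho_i$. By \eqref{ident}, $\sum \rho_i=d\alpha$ and $\sum \rho_i^2=d\alpha^2$. So every $\rho_i$ equals $\alpha$, and $m_d(I)=(\alpha/2)^d$. This is false for large $d$, because $W_I$ is bounded.

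\begin{thebibliography}{99}

\bibitem{AS} Absolutely summing norms and projection constants of invariant matrix spaces, preprint, arXiv:2612.06632 (2026).

\bibitem{BKM} Baslingker, J., Krishnapur, M., and Madiman, M., Log-concavity in one-dimensional Coulomb gases and related ensembles, arXiv:2412.15116 (2024).

\bibitem{BH} Br\"{a}nd\'{e}n, P. and Huh, J., Lorentzian polynomials, {\it Ann. of Math.} {\bf 192} (2020), 821-891.

\bibitem{COSW} Choe, Y., Oxley, J., Sokal, A., and Wagner, D., Homogeneous multivariate polynomials with the half-plane property, {\it Adv. in Appl. Math.} {\bf 32} (2004), 88-187.

\bibitem{DDN} D'Aristotile, A., Diaconis, P., and Newman, C., Brownian motion and the classical groups, in {\it Probability, statistics and their applications}, 97-116, IMS Lecture Notes Monogr. Ser., 41, 2003.

\bibitem{E} Eaton, M. L., A note on symmetric Bernoulli random variables, {\it Ann. Math. Statist.} {\bf 41} (1970), 1223-1226.

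\bibitem{FTR} Fig\`{a}-Talamanca, A. and Rider, D., A theorem of Littlewood and lacunary series for compact groups, {\it Pacific J. Math.} {\bf 16} (1966), 505-514.

\bibitem{Fo1} Forrester, P. J., Exact results and universal asymptotics in the Laguerre random matrix ensemble, {\it J. Math. Phys.} {\bf 35} (1994), 2539-2551.

\bibitem{Fo2} Forrester, P. J., Log-gases and random matrices. Princeton University Press, Princeton, NJ, 2010.

\bibitem{FR} Fulman, J. and R\"{o}llin, A., Stein's method, heat kernel, and linear functions on the orthogonal groups, arXiv:1109.2975 (2011).

\bibitem{Gu} Gurvits, L., On multivariate Newton-like inequalities, in {\it Advances in combinatorial mathematics}, 61-78, Springer, Berlin, 2009.

\bibitem{HNT} Havrilla, A., Nayar, P., and Tkocz, T., Khinchin-type inequalities via Hadamard's factorisation, {\it Int. Math. Res. Not.} (2023), 2429-2445.

\bibitem{Ja} James, A. T., A generating function for averages over the orthogonal group, {\it Proc. Roy. Soc. London Ser. A} {\bf 229} (1955), 367-375.

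\bibitem{Ka} Kaneko, J., Selberg integrals and hypergeometric functions associated with Jack polynomials, {\it SIAM J. Math. Anal.} {\bf 24} (1993), 1086-1110.

\bibitem{KMS} Keating, J. P., Mezzadri, F., and Singphu, B., Rate of convergence of linear functions on the unitary group, {\it J. Phys. A} {\bf 44} (2011), 035204.

\bibitem{Kl} Klartag, B., Marginals of geometric inequalities, in {\it Geometric aspects of functional analysis}, 133-166, Lecture Notes in Math., 1910, Springer, Berlin, 2007.

\bibitem{Mac} Macdonald, I. G., Symmetric functions and Hall polynomials. Second edition. Oxford University Press, New York, 1995.

\bibitem{MP} Marcus, M. B. and Pisier, G., Random Fourier series with applications to harmonic analysis. Princeton University Press, Princeton, NJ, 1981.

\bibitem{MOA} Marshall, A. W., Olkin, I., and Arnold, B. C., Inequalities: theory of majorization and its applications. Second edition. Springer, New York, 2011.

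\bibitem{Me} Meckes, E., Linear functions on the classical matrix groups, {\it Trans. Amer. Math. Soc.} {\bf 360} (2008), 5355-5366.

\bibitem{NO} Nayar, P. and Oleszkiewicz, K., Khinchine type inequalities with optimal constants via ultra log-concavity, {\it Positivity} {\bf 16} (2012), 359-371.

\bibitem{Ne} Newman, C. M., An extension of Khintchine's inequality, {\it Bull. Amer. Math. Soc.} {\bf 81} (1975), 913-915.

\bibitem{Ra} Rains, E. M., Increasing subsequences and the classical groups, {\it Electron. J. Combin.} {\bf 5} (1998), Research Paper 12.

\bibitem{Ro} R\"{o}sler, M., Bessel convolutions on matrix cones, {\it Compos. Math.} {\bf 143} (2007), 749-779.

\bibitem{St} Stanley, R. P., Some combinatorial properties of Jack symmetric functions, {\it Adv. Math.} {\bf 77} (1989), 76-115.

\bibitem{Wa} Walkup, D. W., P\'{o}lya sequences, binomial convolution and the union of random sets, {\it J. Appl. Probab.} {\bf 13} (1976), 76-85.

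\end{thebibliography}
\end{document}
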